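\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\depth}{depth}

\title{Flags determine the query complexity\\ of half spaces and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear queries are needed to reveal, with certainty, the labels that an unknown half space in $\R^d$ gives to a pool of $b$-bit points, when the labeling is expected to come from a known class. A class with a single labeling is the problem of deciding membership in a convex polyhedron.

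We answer this for every pool and every class, up to a constant factor and an additive $O(d\log(db))$. The answer is the logarithm of the number of \emph{flags} of the cones that correspond to the labelings. The upper bound is attained by a deterministic tree, and the number of points does not appear in it.

Three consequences follow. The face-counting lower bound of Yao and Rivest (1980) is tight for every rational polytope up to a factor $O(\log(db))$; the gap was previously quadratic. Randomness and polynomial tests of bounded degree save at most the same factor. Finally, under any prior, half spaces on the grid $\{-N,\ldots,N\}^d$ can be learned exactly with an expected $O(\text{entropy}+d\log(dN))$ queries.
\end{abstract}

\section{Introduction}

The promise of interactive learning is that a learner should pay only for what it does not know. The standard example is sorting. If the order of $d$ numbers is known to lie in a set $\C$ of permutations, then $\log|\C|$ comparisons are necessary, and Fredman~\cite{Fredman} showed that $\log|\C|+2d$ comparisons suffice, whatever $\C$ is.

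For half spaces, label queries do not keep this promise. Kane, Lovett, Moran and Zhang~\cite{KLMZ} showed that additional queries help: on $n$ points in $\R^d$ with small coordinates, about $d\log n$ label and comparison queries reveal all labels. Hopkins, Kane, Lovett and Mahajan~\cite{HKLM} obtained a similar bound for arbitrary points using \emph{linear queries}, which ask for the label of a point of the learner's choice.

These bounds are nearly optimal when all labelings are possible, and there are about $n^d$ of them. They do not improve when the learner knows more. The algorithms remove a constant fraction of the pool at a time, at a cost of at least $d$ queries per round, and they do so even if their only task is to confirm one guessed labeling. This raises the question:
\begin{center}
\emph{For a given pool and a given class of labelings, how many queries are needed?}
\end{center}

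\subsection{Locating a half space in a class}

Let $X\subset\Z^d$ be a finite pool with coordinates of absolute value at most $2^b$, and let $w\in\R^d$ be unknown. A linear query returns the sign of $\ip{g,w}$ for a vector $g$ of our choice. The hyperplanes orthogonal to the points of $X$ cut $\R^d$ into open cones, called \emph{cells}, one for each labeling. To \emph{locate} a class $\C$ of cells is to output the cell of $\C$ that contains $w$, or to reject if there is none. Let $\depth(\C)$ be the least worst-case number of queries of a deterministic algorithm that does so.

There are two classical obstructions. One is the number of cells. The other, found by Yao and Rivest~\cite{YR}, is the number of faces of a single cell. Both are accounted for by flags. A \emph{flag} of a cell $c$ is a chain of faces $\{0\}=G_0\subset G_1\subset\cdots\subset G_d=\bar c$ of its closure, with $\dim G_i=i$. Let $\Phi(c)$ be the number of flags of $c$, and let $\Phi(\C)=\sum_{c\in\C}\Phi(c)$.

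\subsubsection{Example: threshold functions with a guess}

There are $2^{\Theta(d^2)}$ threshold functions on $\{0,1\}^d$, so learning one takes $\Omega(d^2)$ queries. Suppose that we hold a guess, and only want to be sure that it is right on all $2^d$ points. This can take $2^d$ label queries, and the algorithms above take about $d^2$ queries. However, the cell of the guess has only $2^{O(d\log d)}$ flags, by a volume argument. Our results therefore confirm the guess with $O(d\log d)$ linear queries. With $2^s$ guesses the cost is $O(s+d\log d)$, and the learner need not know $s$ in advance.

\paragraph{Paper organization.}
Section~\ref{sec:results} presents the results and sketches the proofs. Sections~\ref{sec:related} and~\ref{sec:future} discuss earlier work and open problems. Section~\ref{sec:pre} fixes notation, Section~\ref{sec:profiles} develops the main tool, and Sections~\ref{sec:main} and~\ref{sec:app} prove the theorems.

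\subsection{Results}\label{sec:results}

\subsubsection{Flags capture the query complexity}

\begin{theorem}\label{thm:intro}
For every pool $X$ and every nonempty class $\C$,
\[
\tfrac12\bigl(\log\Phi(\C)-d\log d\bigr)\ \le\ \depth(\C)\ \le\ O\bigl(\log\Phi(\C)+d\log(db)\bigr).
\]
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In particular $\depth(\C)=\Theta(\log\Phi(\C))$ as soon as $\log\Phi(\C)\ge 2d\log(db)$. The dependence on the coordinates is through the logarithm of their bit length, so the additive term is $O(d\log d)$ for coordinates with polynomially many bits.

The lower bound extends to much stronger models. These models therefore gain little over deterministic linear queries, on any instance.

\begin{theorem}[Corollary~\ref{cor:collapse}, informal version]
If a bounded-error randomized decision tree with polynomial tests of constant degree locates $\C$ in depth $T$, then $\depth(\C)=O(T\log(db))$.
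\end{theorem}

\subsubsection{Polyhedra}

Yao and Rivest proved that deciding membership in a polytope with $F$ faces takes $\Omega(\log F)$ linear queries. Point location among the $n$ facets takes about $d\log n$ queries, which can be of order $\log^2F$. We close this gap up to a logarithmic factor, for every polytope.

\begin{theorem}[Theorem~\ref{thm:poly}, informal version]
Membership in a polytope in $\R^d$ with $F$ faces and $b$-bit vertices or facets can be decided with $O(\log F\cdot\log(db))$ linear queries.
\end{theorem}

The same method decides membership in the convex hull of $m$ given $b$-bit points with $O(d\log(mb))$ queries. For every $0/1$ polytope, such as the cut polytope or the traveling salesman polytope, it gives $O(d\log d)$ queries, which is optimal for some $0/1$ polytopes. In both cases, point location among the facets gives a worst-case bound that is at least quadratic in $d$.

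\subsubsection{Learning with a prior}

\begin{theorem}[Theorem~\ref{thm:grid}, informal version]
Let $X\subseteq\{-N,\ldots,N\}^d$, and let $\pi$ be any prior on its labelings by half spaces. A deterministic learner reveals the labeling $c$ with $O(\log\frac1{\pi(c)}+d\log(dN))$ linear queries. It never outputs a wrong labeling, even if the prior is wrong.
\end{theorem}

This is an analogue of Fredman's theorem for half spaces. Up to a constant factor and the additive term, linear queries are as good as arbitrary yes/no questions.

\paragraph{Sketch of the upper bound.}
We do not try to shrink the pool. We shrink a set of candidates for $w$, called \emph{experts}. An expert predicts every inner product $\ip{x,w}$ up to a \emph{relative} error $1/\mathrm{poly}(d)$. There are three steps.
\begin{enumerate}
\item[(i)] \textbf{Few flags $\implies$ few experts.} Write $w$ as a nonnegative combination of $d$ extreme rays of its cell. No cancellation occurs in $\ip{x,w}$, so it is enough to know the rays and a floating point approximation of each coefficient.
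\item[(ii)] \textbf{Split or cluster.} For any weighted set of experts, either some linear query refutes a constant fraction of the weight whatever its answer, or most of the experts nearly agree. In the second case, a single query separates this majority from a constant fraction of the dissenters. These fractions do not depend on $d$; the dimension affects only the precision that the experts need.
\item[(iii)] \textbf{Paying only once for each dimension.} The input can be arbitrarily close to a face, so we certify the large inner products first and then recurse on the tiny ones. Checking that they are indeed tiny would cost $d$ queries at each of $d$ levels. We assume it instead, and backtrack when the assumption fails. Experts that disagree with an assumption have their weights raised, and this pays for the backtracking.
\end{enumerate}

\subsection{Related work}\label{sec:related}

Locating the class of all cells is the point location problem. Trees of polynomial depth were found by Meyer auf der Heide~\cite{MadH} and Meiser~\cite{Meiser}; see also~\cite{EHKS}. The inference dimension of~\cite{KLMZ} led to nearly optimal trees for arrangements with small coefficients~\cite{KLM}. For general arrangements, \cite{HKLM} give randomized trees of depth $\tilde O(d\log n)$ with bounded error and $d^{1+o(1)}\log n$ with zero error. Their result is the tool used in recent work on membership queries~\cite{HMVZ}. All of these bounds are in terms of the size of the pool.

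The face-counting bound was introduced in~\cite{YR}. Graham, Yao and Yao~\cite{GYY} showed that it gives no more than a quadratic bound for verifying shortest distances in a graph. It was extended to algebraic trees by Grigoriev, Karpinski and Vorobjov~\cite{GKV}, and to randomized algebraic trees by Grigoriev, Karpinski, Meyer auf der Heide and Smolensky~\cite{GKMS}. Our lower bound is their leading-term argument, applied to flags, and we include it for completeness. The new contribution is the upper bound. We know of no earlier nearly tight converse to these lower bounds for general polyhedra.

Several ingredients have a history. Relative approximation of all facet inequalities is approximation in the Hilbert metric, and flags are known to govern volume growth in this metric~\cite{VW}. Passing to a face after a gap in scale goes back to~\cite{MadH} and to Frank and Tardos~\cite{FT}. Discarding weighted experts is the halving method~\cite{LW}, and the backtracking is in the spirit of noisy binary search~\cite{FRPU}.

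\subsection{Discussion and suggested future research}\label{sec:future}

\paragraph{Real coordinates.}
We do not know whether the term $d\log b$ is necessary. Our results therefore leave open the polyhedra whose coordinates are arbitrary real numbers.

\paragraph{Restricted queries.}
Our queries are arbitrary linear forms. Can the entropy bound on the hypercube be achieved with label and comparison queries alone?

\paragraph{Running time.}
We bound only the number of queries. Choosing a query involves exponentially many experts, and it would be interesting to find natural classes for which this can be done efficiently.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic definitions.}
Throughout, $d\ge2$, $b\ge1$, and $\log$ is in base $2$. We regard $x\in X$ as a linear form and write $x(w)=\ip{x,w}$. We assume that $0\notin X$ and that $X$ spans $\R^d$; otherwise keep a maximal set of coordinates that are independent on $X$. For $S\subseteq X$ let $\|w\|_S=\max_{x\in S}|x(w)|$, with $\|w\|_\emptyset=0$.

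A decision tree of degree $r$ branches on the sign ($+$, $0$ or $-$) of nonzero polynomials of degree at most $r$ in $w$. A randomized tree is a distribution over such trees, and its depth is their maximal depth.

Every minor of the matrix with rows $X$ is an integer of absolute value at most $M=d!\,2^{bd}$. Each closed cell is a pointed cone. Each of its extreme rays is the common kernel of $d-1$ independent members of $X$, and we represent it by the corresponding vector $v$ of cofactors, suitably signed. Thus
\begin{equation}\label{eq:rays}
|x(v)|\in\{0\}\cup[1,M]\qquad\text{for all }x\in X.
\end{equation}
No $x\in X$ takes opposite signs on two rays of the same cell.

\begin{obs}\label{obs:cover}
A closed cell $\bar c$ is a union of at most $\Phi(c)$ cones, each generated by $d$ of its rays, with repetitions allowed.
\end{obs}
\begin{proof}
Fix a ray $v_G$ in each nonzero face $G$. Subtracting the largest possible multiple of $v_G$ from a point of $G$ leads to a point in a facet of $G$. By iterating, every point of $\bar c$ is a nonnegative combination of $v_{G_1},\ldots,v_{G_d}$ for some flag.
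\end{proof}

\paragraph{Three standard facts.}
\begin{itemize}
\item[(F1)] Every norm $\|\cdot\|$ on a space of dimension at most $d$ admits a Euclidean norm $|\cdot|$ with $\|y\|\le|y|\le\sqrt d\,\|y\|$. This is John's theorem.
\item[(F2)] A finite set of vectors of rank $k$ contains $k$ vectors of which every member is a combination with coefficients in $[-1,1]$. Take a basis of maximal determinant and use Cramer's rule. This is the barycentric spanner of~\cite{AK}.
\item[(F3)] If $v$ is a uniformly random unit vector in a Euclidean space of dimension between $1$ and $d$, then $\Pr[\ip{v,q}\ge|q|/(2\sqrt d)]\ge\alpha:=1/11$ for every $q$. This follows from symmetry and the Paley--Zygmund inequality, since $\mathbb E\ip{v,q}^4\le3(\mathbb E\ip{v,q}^2)^2$.
\end{itemize}

\paragraph{Parameters.}
We make no attempt to optimize constants, and set
\[
Q=200d^2,\qquad \eta=Q^{-14},\qquad \delta=Q^{-7},\qquad \Delta=Q^{-3},\qquad \gamma=1/2000.
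\]

\section{Separating approximate profiles}\label{sec:profiles}

In this section $S$ is a finite set, $L\subseteq\R^S$ is a nonzero subspace of dimension at most $d$, and $\eps\le1$ is a power of two. A \emph{profile} is a vector $y\in L$ with $\|y\|_\infty=1$. We measure relative error, down to the absolute level $\eps$, by the metric
\[
\dist(a,y)=\dist_\eps(a,y)=\max_{x\in S}\Bigl|\int_{a_x}^{y_x}\frac{ds}{|s|+\eps}\Bigr|.
\]
Note that $\dist_\eps\le\dist_{\eps/2}\le2\dist_\eps$. Near a profile $a$, the metric is described by the norm $\|u\|_a=\max_x|u_x|/(|a_x|+\eps)$.

\begin{obs}\label{obs:metric}
Let $a,y$ be profiles.
\begin{enumerate}
\item If $\dist(a,y)\le1$ then $\|y-a\|_a\le2\dist(a,y)$.
\item If a positive multiple $y'$ of $y$ has $\|y'-a\|_a\le\theta\le1/18$, then $\dist(a,y)\le18\theta$.
\end{enumerate}
\end{obs}
\begin{proof}
Since $|s|\le|a_x|+|s-a_x|$, we have $\dist(a,y)\ge\ln(1+\|y-a\|_a)$. This gives the first item. For the second, $\|y'\|_\infty$ is within $2\theta$ of $1$, and $\|y'\|_a\le2$. So $\|y-y'\|_a\le8\theta$ and $\|y-a\|_a\le9\theta\le1/2$. Hence $|s|+\eps\ge(|a_x|+\eps)/2$ between $a_x$ and $y_x$, and $\dist(a,y)\le2\|y-a\|_a$.
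\end{proof}

A linear form on $L$ \emph{separates} two sets of profiles if it is positive on every profile within distance $\eta$ of the first set, and negative on every profile within distance $\eta$ of the second. Suppose that $y$ is an unknown profile. After querying the sign of such a form at $y$, we can discard one of the two sets without losing any profile that is within $\eta$ of $y$.

A \emph{weighted set} is a finite multiset with positive weights. A form \emph{splits} a weighted set if it separates two subsets that each have at least a $\gamma$ fraction of the weight. The goal of this section is to prove the following two lemmas.

\begin{lemma}[Separating the dissenters]\label{lem:sep}
Let $\eta\le\rho\le Q^{-4}$, let $o$ be a profile, and let $B$ be a nonempty weighted set of profiles at distance at least $Q^4\rho$ from $o$. Then some form separates the ball of radius $\rho$ around $o$ from at least a $2\gamma$ fraction of $B$.
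\end{lemma}

\begin{lemma}[Split or cluster]\label{lem:split}
Let $A$ be a nonempty weighted set of profiles. Either some form splits $A$, or more than half of the weight of $A$ lies within distance $\delta$ of one of its members.
\end{lemma}

We first prove their analogues on the sphere, and then transfer them by a change of coordinates.

\subsection{The sphere}

Two sets of unit vectors have \emph{margin} $\theta$ if some unit vector has inner product greater than $\theta$ with every member of the first, and less than $-\theta$ with every member of the second.

\begin{claim}\label{c:sphere}
Let $\nu$ be a finitely supported distribution on the unit sphere of a Euclidean space of dimension at most $d$, and let $0<\theta\le1/Q$.
\begin{enumerate}
\item If the support of $\nu$ is at distance at least $Q\theta$ from a unit vector $p$, then $\{p\}$ and some set of measure at least $2\gamma$ have margin $\theta$.
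\item Either two sets of measure at least $2\gamma$ have margin $\theta$, or some ball of radius $Q\theta$ around a point of the support has measure at least $2\gamma$.
\end{enumerate}
\end{claim}
\begin{proof}
1. If half of the measure has $\ip{p,q}\le-1/2$, use the vector $p$. Otherwise, for half of the measure, the component of $q$ orthogonal to $p$ has length at least $|q-p|/2\ge Q\theta/2$. By (F3), some unit $v\perp p$ has $\ip{v,q}\le-Q\theta/(4\sqrt d)\le-50\theta$ on a set of measure at least $\alpha/2$. Normalize $v+2\theta p$, whose length is at most $\sqrt2$.

2. By (F3) there are a unit vector $v_0$ and a set $E$ of measure at least $\alpha$ on which $\ip{v_0,q}\ge1/(2\sqrt d)$. For $q\in E$ let $\hat q=q/\ip{v_0,q}$. Then $1\le|\hat q|\le2\sqrt d$. Also $|\hat q-\hat q'|\ge|q-q'|$, because projection onto the unit ball is a contraction.

If a ball of radius $Q\theta$ around a point of the support contains half of the measure of $E$, we are done. Otherwise, independent samples $q,q'$ from $\nu$ conditioned on $E$ have $|q-q'|>Q\theta$ with probability at least $1/2$. By (F3), applied to both signs, there is a unit vector $v$ with
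\[
\Pr\bigl[|\ip{v,\hat q}-\ip{v,\hat q'}|\ge Q\theta/(2\sqrt d)\bigr]\ge\alpha.
\]
Let $t_-$ and $t_+$ be the $\alpha/8$ and $1-\alpha/8$ quantiles of $\ip{v,\hat q}$. Both samples lie in $[t_-,t_+]$ with probability at least $1-\alpha/2$, so $t_+-t_-\ge Q\theta/(2\sqrt d)$. Let $t$ be their midpoint, and let $u=v-tv_0$. Then $|u|\le3\sqrt d$ and
\[
\ip{u,q}=\ip{v_0,q}\bigl(\ip{v,\hat q}-t\bigr).
\]
This is at least $Q\theta/(8d)$ where $\ip{v,\hat q}\ge t_+$, and at most $-Q\theta/(8d)$ where $\ip{v,\hat q}\le t_-$. Both sets have $\nu$-measure at least $\alpha^2/8\ge2\gamma$, and $Q/(24d^{3/2})>1$.
\end{proof}

\subsection{From the sphere to profiles}

Fix a profile $o$, and let $|\cdot|$ be the Euclidean norm on $L$ that (F1) associates with $\|\cdot\|_o$. The \emph{chart at $o$} is the map $\varphi(y)=y/|y|$. Call a profile $a$ \emph{comparable} to $o$ if
\[
\frac13\le\frac{|a_x|+\eps}{|o_x|+\eps}\le3\qquad\text{for all }x\in S.
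\]
This holds if $\dist(a,o)\le1$, and it always holds if $\eps=1$. The useful feature of the chart is that it is Lipschitz everywhere, even far from $o$.

\begin{claim}\label{c:chart}
For all profiles $a,y$ we have $|\varphi(a)-\varphi(y)|\le Q\dist(a,y)$. If $a$ is comparable to $o$, then also $\min\{1,\dist(a,y)\}\le Q|\varphi(a)-\varphi(y)|$.
\end{claim}
\begin{proof}
For the first inequality we may assume $\dist(a,y)\le1$. Since $\|a\|_o\ge1/2$, Observation~\ref{obs:metric} gives
\[
\|y-a\|_o\le\|y-a\|_a\,(\|a\|_o+1)\le6\dist(a,y)\,\|a\|_o.
\]
Therefore $|\varphi(a)-\varphi(y)|\le2|y-a|/|a|\le12\sqrt d\,\dist(a,y)$.

For the second, let $\theta=|\varphi(a)-\varphi(y)|$, and assume $Q\theta\le1$. Let $y'=|a|\,\varphi(y)$. By comparability, $|a|\le3\sqrt d$ and $\|y'-a\|_a\le3|y'-a|\le9\sqrt d\,\theta\le1/18$. Observation~\ref{obs:metric} gives $\dist(a,y)\le162\sqrt d\,\theta\le Q\theta$.
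\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Use the chart at $o$. By Claim~\ref{c:chart}, $\varphi(B)$ is at distance at least $Q^3\rho$ from $\varphi(o)$. By Claim~\ref{c:sphere}, $\varphi(o)$ and a $2\gamma$ fraction of $\varphi(B)$ have margin $Q^2\rho$, witnessed by some unit vector $u$. Moving a profile by at most $\rho+\eta$ moves its image by at most $2Q\rho\le Q^2\rho$. So $y\mapsto\ip{u,y}$ is the required form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Assume that no form splits $A$. Increasing $\eps$ only enlarges the $\eta$-neighborhoods, so no form splits $A$ with respect to $\dist_{\eps'}$ for any $\eps'\ge\eps$. We find the required ball for $\eps'=1,\frac12,\frac14,\ldots,\eps$ in turn. In each step all notions refer to $\eps'$.

There is a profile $o$ to which a set $A'\subseteq A$ of more than half of the weight is comparable. For $\eps'=1$ any $o$ will do. Otherwise take the ball of the previous step, whose radius is now at most $2\delta\le1$.

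Apply the second item of Claim~\ref{c:sphere} to the image of $A'$ in the chart at $o$, with $\theta=Q\eta$. By Claim~\ref{c:chart}, the first alternative would split $A$. So for some $a\in A'$, a $\gamma$ fraction of $A$ is mapped within $Q^2\eta$ of $\varphi(a)$. Since $a$ is comparable to $o$, these profiles are within $\rho=Q^3\eta$ of $a$. If half of the weight of $A$ were at distance at least $Q^4\rho=\delta$ from $a$, then Lemma~\ref{lem:sep} would split $A$. So the ball of radius $\delta$ around $a$ is as required.
\end{proof}

\subsection{Amplifying a majority}

We will want to test a cluster with $O(k)$ queries. This is affordable only if a failed test reduces the weight by a factor exponential in $k$. The next lemma arranges that.

\begin{lemma}\label{lem:amp}
Let $A$ have total weight $W$, more than half of it within $\delta$ of a profile $o$, and let $1\le k\le d$. By querying separating forms and discarding profiles, we can reach one of the following outcomes.
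\begin{enumerate}
\item For some $i\ge1$, at most $i$ queries were made and the remaining weight is at most $(1-\gamma)^{i/2}W$.
\item At most $6000k$ queries were made, and the remaining profiles at distance greater than $1/(200d)$ from $o$ have weight at most $4^{-k}W$.
\end{enumerate}
\end{lemma}
\begin{proof}
After $i$ steps, let $W_i$ be the remaining weight, and let $W_i'$ be the part of it at distance greater than $(2i+1)\Delta$ from $o$. We maintain
\[
W_iW_i'\le(1-\gamma)^i\,W^2/2,
\]
which holds for $i=0$. If $W_i'\ge W_i/2$ we stop. Then $i\ge1$, and we have the first outcome.

Otherwise apply Lemma~\ref{lem:split} to the remaining profiles. If there is a splitting form, query it. If not, a ball of radius $\delta$ holds more than $W_i/2$ of the weight. Since $W_i'<W_i/2$, its center is within $(2i+1)\Delta+\delta$ of $o$. Let $B$ be the remaining profiles at distance greater than $(2i+3)\Delta$ from $o$. They are at distance at least $\Delta=Q^4\delta$ from that center. If $B$ is empty then $W'_{i+1}=0$ and no query is needed. Otherwise query the form of Lemma~\ref{lem:sep}, which discards either the whole ball or a $2\gamma$ fraction of $B$. In every case $W_{i+1}W'_{i+1}\le(1-\gamma)W_iW_i'$.

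If we reach $i=6000k$, then $W_i'\le(1-\gamma)^{3000k}W\le4^{-k}W$ and $(2i+1)\Delta\le1/(200d)$. This is the second outcome.
\end{proof}

\section{The query complexity of locating a class}\label{sec:main}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $\pi$ be a distribution on the cells of $X$. There is a deterministic algorithm with linear queries that, on every $w\in\R^d$, either rejects or outputs a cell that contains $w$. If $w$ lies in a cell $c$ with $\pi(c)>0$, then it outputs $c$ after
\[
O\Bigl(\log\frac{\Phi(c)}{\pi(c)}+d\log(db)\Bigr)
\]
queries.
\end{theorem}

The upper bound of Theorem~\ref{thm:intro} follows by taking $\pi(c)=\Phi(c)/\Phi(\C)$ on $\C$. We reject if the query bound is exceeded or the output is not in $\C$.

For the proof, let $K$ be the least power of two with $K\ge100d^3M^2$, and set $\eps=K^{-3d}$. For a nonempty $S\subseteq X$ we apply Section~\ref{sec:profiles} to the space $L=\{(x(w))_{x\in S}:w\in\R^d\}$. The \emph{profile of $w$ on $S$} is $(x(w))_{x\in S}/\|w\|_S$. It is defined whenever $w$ lies in a cell, and the sign of a linear form at this profile is a linear query about $w$.

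\subsubsection{Experts}

Let $\eta_0=\eta/(36d)$, $\eps_0=\eta\eps/(18dM)$ and $J=\lceil\ln(1/\eps_0)/\eta_0\rceil$. Note that $J\le\mathrm{poly}(d,b)$. An \emph{expert} for a cell $c$ consists of
\begin{itemize}
\item an ordering $v_1,\ldots,v_d$ of the generators of one of the cones of Observation~\ref{obs:cover}, and
\item ratios $\sigma_1,\ldots,\sigma_{d-1}\in\{0\}\cup\{e^{-j\eta_0}:j=0,\ldots,J\}$.
\end{itemize}
It \emph{describes} $w\in c$ if $w=\sum_i\lambda_iv_i$ with $\lambda_1\ge\cdots\ge\lambda_d\ge0$, where
\[
\sigma_i\lambda_i\le\lambda_{i+1}\le e^{\eta_0}\sigma_i\lambda_i\ \text{ if }\sigma_i>0,
\qquad\text{and}\qquad
\lambda_{i+1}\le\eps_0\lambda_i\ \text{ if }\sigma_i=0.
\]
By rounding, every $w\in c$ is described by some expert. We keep only the experts that describe some point of $c$. Their number $N_c$ is at most $\Phi(c)\,d!\,(J+2)^d$, so
\begin{equation}\label{eq:count}
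\log N_c\le\log\Phi(c)+O(d\log(db)).
\end{equation}

An expert makes a prediction on every nonempty $S\subseteq X$. Let $s$ be the first index with $\|v_s\|_S>0$. It exists because no member of $X$ vanishes on a point of $c$. Define
\begin{equation}\label{eq:z}
z=\sum_{i\ge s}\mu_iv_i,\qquad \mu_{i+1}=\sigma_i\mu_i,
\end{equation}
where $\mu_s>0$ is chosen so that $\|z\|_S=1$. There is no cancellation in $x(z)$, so \eqref{eq:rays} gives $1/(dM)\le\mu_s\le1$. The \emph{profile of the expert on $S$} is $(x(z))_{x\in S}$.

\begin{lemma}\label{lem:expert}
If an expert describes $w$, then on every nonempty $S\subseteq X$ its profile is within distance $\eta$ of the profile of $w$.
\end{lemma}
\begin{proof}
We have $\lambda_s>0$, since $\|w\|_S>0$. Rescale $w$ so that $\lambda_s=\mu_s$. Then $\mu_i\le\lambda_i\le e^{d\eta_0}\mu_i+\eps_0$ for all $i\ge s$. For $x\in S$, the numbers $x(v_i)$ vanish for $i<s$ and never have opposite signs. Therefore
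\[
|x(w)-x(z)|\le2d\eta_0\,|x(z)|+dM\eps_0=\frac\eta{18}\bigl(|x(z)|+\eps\bigr).
\]
Now apply the second item of Observation~\ref{obs:metric}.
\end{proof}

\subsubsection{A local test}

The next lemma checks the large coordinates of a profile. It costs $O(1)$ queries for each dimension that it removes. It is sound only under the assumption that the other coordinates are tiny.

\begin{lemma}\label{lem:test}
Let $o$ be the profile of an expert on $S$. There are a set $S'\subset S$ with $k=\rank S-\rank S'\ge1$, a form $h$ with $h\in S$ or $-h\in S$, a number $\theta>0$, and a test consisting of $2k+1$ linear queries, with the following properties. Every $w$ that passes the test has $h(w)>0$, and:
\begin{itemize}
\item \textbf{Completeness.} If the profile of $w$ on $S$ is within $1/(100d)$ of $o$, then $w$ passes and $\|w\|_{S'}\le\theta h(w)/2$.
\item \textbf{Soundness.} If $w\in\R^d$ passes and $\|w\|_{S'}\le\theta h(w)$, then $x(w)\,o_x>0$ for all $x\in S\setminus S'$, and $\|w\|_S\le2h(w)$.
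\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ be as in~\eqref{eq:z}. Let $m\ge s$ be the first index such that $m=d$ or $\mu_{m+1}<K^{-3}\mu_m$. Put
\[
t=\mu_m,\qquad\theta=t/K,\qquad S'=\{x\in S: x(v_s)=\cdots=x(v_m)=0\}.
\]
Then $K^{2-3d}\le t\le1$, so $\eps\le t/K^2$. By~\eqref{eq:rays},
\[
|x(z)|\ge t\ \text{ for }x\in S\setminus S',\qquad\text{and}\qquad\|z\|_{S'}\le dMK^{-3}t\le t/K^2.
\]
All of $S'$ vanishes on $v_s$ and some member of $S$ does not, so $k\ge1$.

For $x\in S\setminus S'$ let $f_x=x/x(z)$. Let $h=f_x$ for some $x$ with $|x(z)|=1$. Apply (F2) to the forms $f_x$ modulo $\spn S'$, and let $f_1,\ldots,f_k$ be the chosen forms. The test is
\[
h(w)>0\qquad\text{and}\qquad|f_i(w)-h(w)|\le\frac{h(w)}{4d}\quad(i=1,\ldots,k).
\]

\emph{Completeness.} Scale $w$ so that $\|w\|_S=1$. By Observation~\ref{obs:metric}, $|x(w)-x(z)|\le(|x(z)|+\eps)/(50d)$ for all $x\in S$. So every $f_x(w)$, including $h(w)$, is within $1/(25d)$ of $1$, and the test is passed. Also $\|w\|_{S'}\le2t/K^2\le\theta h(w)/2$.

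\emph{Soundness.} Scale $w$ so that $h(w)=1$, and let $x\in S\setminus S'$. Write
\[
f_x=\sum_{i=1}^k\beta_if_i+g,\qquad|\beta_i|\le1,\quad g\in\spn S'.
\]
The entries of $g$ are at most $(d+1)M/t$ in absolute value. Expand $g$ in a basis chosen from $S'$. By Cramer's rule its coefficients are at most $d(d+1)M^2/t$ in absolute value. Hence for all $u\in\R^d$,
\[
|g(u)|\le\frac{d^2(d+1)M^2}{t}\,\|u\|_{S'}\le\frac{K}{50t}\,\|u\|_{S'}.
\]
In particular $|g(w)|,|g(z)|\le1/50$. Since $f_x(z)=f_i(z)=1$,
\[
|f_x(w)-1|\le\sum_i|f_i(w)-1|+|g(w)|+|g(z)|\le\frac14+\frac1{25}<\frac12.
\]
So $x(w)$ has the sign of $x(z)=o_x$, and $|x(w)|\le2$. On $S'$ we have $|x(w)|\le\theta\le1$.
\end{proof}

\subsubsection{The algorithm}

The algorithm keeps a weighted set of experts. Initially it holds the experts of all cells $c$ with $\pi(c)>0$, each with weight $\pi(c)/N_c$. It also keeps a stack of \emph{frames}, initially empty. A frame records the data $(o,S',k,h,\theta)$ of a test that was passed, together with a set of \emph{marked} experts. The \emph{current set} $S$ is the set $S'$ of the top frame, or $X$ if the stack is empty. All profiles in a round are taken on the current set.

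\begin{framed}
\noindent\underline{One round} (repeated while $S\ne\emptyset$ and some expert remains):
\begin{enumerate}
\item[(1)] If some form splits the profiles of the experts, query it, discard the refuted set, and end the round.
\item[(2)] Otherwise let $o$ be the center given by Lemma~\ref{lem:split}, and let $S',k,h,\theta$ be given by Lemma~\ref{lem:test}.
\item[(3)] If the stack is nonempty, let $k^*,h^*,\theta^*$ belong to its top frame, and query whether $2h(w)\le\theta^*h^*(w)$. If not, \emph{backtrack}: discard the experts that this frame did not mark, divide the weights of the others by $4^{k^*}$, pop the frame, and end the round.
\item[(4)] Run Lemma~\ref{lem:amp} with $o$ and $k$. On the first outcome, end the round. On the second, let $B$ be the remaining experts at distance greater than $1/(200d)$ from $o$.
\item[(5)] Run the test of Lemma~\ref{lem:test}. If it fails, discard the experts outside $B$. If it passes, push a frame that marks $B$, and multiply the weights in $B$ by $4^k$.
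\end{enumerate}
When $S=\emptyset$, output the signs recorded by the frames. If no expert remains before that, reject.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We check three properties.

\paragraph{The output is correct.}
Let $w\in\R^d$ be arbitrary. Suppose that the algorithm ends with frames $1,\ldots,m$ and sets $X=S_0\supset S_1\supset\cdots\supset S_m=\emptyset$. We claim that $\|w\|_{S_j}\le\theta_jh_j(w)$ for $j=m,\ldots,1$. This is trivial for $j=m$. If it holds for some $j>1$, then soundness and the query in step~(3) give
\[
\|w\|_{S_{j-1}}\le2h_j(w)\le\theta_{j-1}h_{j-1}(w).
\]
So soundness applies to every frame, and frame $j$ gives the correct nonzero sign of $x(w)$ for all $x\in S_{j-1}\setminus S_j$.

\paragraph{A correct expert survives.}
Let $w\in c$ with $\pi(c)>0$, and fix an expert that describes $w$. By Lemma~\ref{lem:expert} it is never discarded by a separating form. If it is outside $B$ in step~(4), then the profile of $w$ is within $1/(200d)+\eta\le1/(100d)$ of $o$. By completeness the test passes, so the expert is not discarded in step~(5).

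Finally, suppose that in step~(3) the top frame did not mark this expert. By completeness for that frame, $\|w\|_S\le\theta^*h^*(w)/2$. Since $h(w)\le\|w\|_S$, the algorithm does not backtrack. So the expert is never discarded, and the algorithm does not reject. Every division of its weight undoes an earlier multiplication, so its weight is always at least $\pi(c)/N_c$.

\paragraph{Query complexity.}
Let $W$ be the total weight, and consider
\[
\Psi=\log W+\tfrac32\rank S.
\]
We claim that every round decreases $\Psi$ by at least a constant times its number of queries.
\begin{itemize}
\item A round that ends in step~(1) makes one query and multiplies $W$ by at most $1-\gamma$.
\item A round that backtracks makes one query. It decreases $\log W$ by at least $2k^*$ and increases the rank by $k^*$, so $\Psi$ drops by at least $k^*/2$.
\item A round that ends in step~(4) makes at most $i+1$ queries, for some $i\ge1$, and multiplies $W$ by at most $(1-\gamma)^{i/2}$.
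\item A round whose test fails makes $O(k)$ queries and multiplies $W$ by at most $4^{-k}$.
\item A round that pushes a frame makes $O(k)$ queries. It at most doubles $W$, because $B$ had weight at most $4^{-k}W$. The rank drops by $k$, so $\Psi$ drops by at least $\frac32k-1\ge k/2$.
\end{itemize}
Weights of remaining experts never fall below their initial values, so the algorithm halts on every input. Initially $\Psi=\frac32d$. If $w\in c$ then $\Psi\ge\log(\pi(c)/N_c)$ throughout. The number of queries is therefore $O(d+\log(N_c/\pi(c)))$, and~\eqref{eq:count} completes the proof.
\end{proof}

\subsection{Lower bound}

We follow the leading-term method of~\cite{GKMS}.

\begin{theorem}\label{thm:lower}
Let $\C\neq\emptyset$. Suppose that a decision tree of degree $r$ and depth $T$ locates $\C$ on all inputs that lie on no hyperplane of $X$.
\begin{enumerate}
\item If it is deterministic, then $\Phi(\C)\le2^T(rT)^d$. In particular $2T\ge\log\Phi(\C)-d\log(rd)$.
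\item If it is randomized with error at most $1/3$, then $rT\ge d/3$ and $\log\Phi(\C)=O(T\log d+d\log(rd))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a flag $G_0\subset\cdots\subset G_d$ of a cell $c\in\C$. Choose $p_i$ in the relative interior of $G_i$, and let $u_1,\ldots,u_d$ be the coordinates in the basis $p_1,\ldots,p_d$. For small $\tau>0$ let $w^0=\sum_i\tau^{(r+1)^i}p_i$, and let $w^i$ be obtained from $w^0$ by negating its $i$-th term. For small $\tau$ these points lie on no hyperplane of $X$, and $w^0\in c$. Some $x\in X$ vanishes on $G_{i-1}$ but not on $G_i$. It has opposite signs at $w^0$ and $w^i$, so $w^i\notin c$.

The \emph{leading monomial} of a polynomial is the one with the least exponent of $u_d$, then the least exponent of $u_{d-1}$, and so on. Leading monomials multiply. For small $\tau$, the leading term determines the sign of a polynomial of degree at most $r$ at each $w^i$. In particular, the path of each $w^i$ in a fixed tree is eventually constant as $\tau\to0$. If the tree gives different answers on $w^0$ and $w^i$, then $u_i$ divides the leading monomial of some test on the path of $w^0$.

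Call the flag \emph{good} for a tree if the tree is eventually correct on all of $w^0,\ldots,w^d$. We claim that a tree of depth $T$ has at most $2^T(rT)^d$ good flags. No test vanishes at $w^0$, so there are at most $2^T$ possible paths, and the path determines $c$. Fix the path, and let $f$ be the product of its tests. For a good flag, $u_1\cdots u_d$ divides the leading monomial of $f$. So $u_d$ divides $f$, which leaves at most $rT$ possibilities for the hyperplane $\spn G_{d-1}$. Divide $f$ by the largest power of $u_d$ and restrict it to this hyperplane. The result is nonzero and is determined by the hyperplane up to a scalar. Its leading monomial is divisible by $u_1\cdots u_{d-1}$. Repeating the argument proves the claim.

For a deterministic tree every flag is good. Together with $d\log(T/d)\le T$, this proves the first item.

For a randomized tree, the error bound passes to the eventual answers by dominated convergence. For each $i$, with probability at least $1/3$ the tree is correct on both $w^0$ and $w^i$. The leading monomials on one path involve at most $rT$ variables, so $rT\ge d/3$. Now reduce the error to $1/(2d+2)$ by repetition, which gives depth $O(T\log d)$. Each flag is then good with probability at least $1/2$. So some tree has at least $\Phi(\C)/2$ good flags, and the claim gives the second item.
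\end{proof}

Combining the second item with Theorem~\ref{thm:upper} gives the following.

\begin{corollary}\label{cor:collapse}
If a randomized decision tree of degree $r$ and depth $T$ locates $\C$ with error at most $1/3$, then $\depth(\C)=O(T\log d+d\log(rdb))$. For constant $r$ this is $O(T\log(db))$.
\end{corollary}

\section{Polytopes and grids}\label{sec:app}

\subsection{Counting flags}

For a polytope, a flag is a maximal chain in its face lattice. We count the empty face and the polytope itself among the faces.

\begin{lemma}\label{lem:faces}
A $d$-dimensional polytope with $F$ faces has at most $F^{\lceil\log(d+1)\rceil}$ flags.
\end{lemma}
\begin{proof}
We use the standard facts that every interval in a face lattice is again a face lattice, and that its top element is the join of its atoms.

Let $A\le G\le B$ be faces, and let $G'$ be maximal in $[A,B]$ subject to $G\wedge G'=A$. We claim that $G\vee G'=B$. Otherwise some atom $G''$ of $[G',B]$ is not below $G\vee G'$. Then $G''\wedge(G\vee G')=G'$, so $G''\wedge G=A$, contradicting maximality. Thus, for fixed $G$, the face $G'$ determines the pair $(A,B)$. If $G$ has $F_1$ faces below it and $F_2$ above it, counting $G$ in both, then $F_1F_2\le F$.

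We now show by induction that a face lattice of rank $D$ has at most $F^{\lceil\log D\rceil}$ maximal chains. This is clear for $D=1$. For $D\ge2$ there are at most $F$ faces of rank $\lfloor D/2\rfloor$. By induction, each lies on at most $(F_1F_2)^{\lceil\log D\rceil-1}\le F^{\lceil\log D\rceil-1}$ maximal chains.
\end{proof}

\begin{lemma}\label{lem:lattice}
A $d$-dimensional polytope with vertices in $\{-N,\ldots,N\}^d$ has $2^{O(d\log(dN))}$ flags. The same holds for every cell of a pool $X\subseteq\{-N,\ldots,N\}^d$.
\end{lemma}
\begin{proof}
Triangulate the polytope using its vertices. Each simplex has volume at least $1/d!$, so there are at most $d!\,(2N)^d$ simplices. The triangulation restricts to a triangulation of each face. Hence, for a flag with $\dim G_i=i$, we can successively choose simplices $s_0\subset\cdots\subset s_d$ of the triangulation with $s_i\subseteq G_i$ and $\dim s_i=i$. This chain determines the flag, so there are at most $(d+1)!\,d!\,(2N)^d$ flags.

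A cell has as many flags as its dual cone. The dual cone is generated by the points of $X$, each multiplied by its label. It is the cone at the vertex $0$ of the convex hull of $0$ and these points, so the first part applies.
\end{proof}

\subsection{Consequences}

Points on a boundary are handled by a symbolic perturbation. For a known vector $u$, we can run our algorithm on $w+\tau u$ for an infinitesimal $\tau>0$ at no extra cost. The sign of $g(w+\tau u)$ is that of $g(w)$ if this is nonzero, and that of $g(u)$ otherwise.

\begin{theorem}\label{thm:poly}
Let $P\subset\R^d$ be a $d$-dimensional polytope with $F$ faces and $m$ vertices. Assume that its vertices, or its facet inequalities, have integer entries of absolute value at most $2^b$. Let $T$ be the least depth of a linear decision tree that decides membership in $P$. Then:
\begin{enumerate}
\item $\Omega(\log F)\le T\le O(\log F\cdot\log(db))$.
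\item $T=O(d\log(mb))$.
\item If the vertices lie in $\{0,1\}^d$ then $T=O(d\log d)$, and this is tight for some such polytopes.
\end{enumerate}
\end{theorem}
\begin{proof}
The cone over $\{1\}\times P$ is a closed cell $\bar c$ of the pool formed by its facet normals, and it has the same face lattice as $P$. By Cramer's rule the normals can be taken to have $\mathrm{poly}(d)\cdot b$ bits. Fix $u\in c$. A point $p$ lies in $P$ if and only if $(1,p)+\tau u\in c$ for all small $\tau>0$. So Theorem~\ref{thm:intro} gives
\[
T=O\bigl(\log\Phi(c)+d\log(db)\bigr).
\]

Every $d$-dimensional polytope has $F\ge2^{d+1}$, so Lemma~\ref{lem:faces} gives the upper bound in the first item. The lower bound is the theorem of Yao and Rivest~\cite{YR}: $T\ge\frac12\log f_s$ for every $s$, where $f_s$ is the number of $s$-dimensional faces.

A flag is determined by choosing, in each of its nonempty faces, a vertex outside the previous face. So $\Phi(c)\le m^{d+1}$, which gives the second item since $m>d$. The third follows from Lemma~\ref{lem:lattice}. It is tight because there are $0/1$ polytopes with $2^{\Omega(d\log d)}$ facets~\cite{BP}.
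\end{proof}

A polytope that is not full-dimensional is handled by first testing its affine hull with at most $d$ queries, and then projecting onto a suitable set of coordinates.

\begin{theorem}\label{thm:grid}
Let $X\subseteq\{-N,\ldots,N\}^d$, and let $\pi$ be a distribution on the labelings of $X$ by affine half spaces $\{f\ge0\}$. There is a deterministic algorithm, making linear queries about the coefficients of $f$, that never outputs a wrong labeling. If the labeling is $c$ and $\pi(c)>0$, it outputs $c$ after
\[
O\Bigl(\log\frac1{\pi(c)}+d\log(dN)\Bigr)
\]
queries. In particular, when $c$ is drawn from $\pi$ the expected number of queries is $O(H(\pi)+d\log(dN))$, where $H$ is the Shannon entropy.
\end{theorem}
\begin{proof}
Append the coordinate $1$ to each point, and add an infinitesimal positive constant to $f$. The labelings then correspond to the cells. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:lattice}.
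\end{proof}

\end{document}
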